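# The Exact Error of Vanilla Feedforward Neural Networks in Transporting Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leaky-ReLU networks of width $d$ approximate the flow maps of dynamical systems in $\mathbb R^d$. A flow also transports probability densities, and we ask whether these networks can do so correctly. In general they cannot, and for $d\ge2$ we compute exactly the error that remains at unlimited depth. For any initial and target densities, the least total variation error is the distance between two explicit one-dimensional rearrangements, minimized over one scalar. The same formula holds for all bounded $f$-divergences and, under a mild assumption, for the Kullback–Leibler divergence. A second formula gives the least density error of networks that converge to a prescribed flow map. For slope $0.01$ and $d\ge20$, no network of width $d$ brings Gaussian noise within total variation $0.45$ of a uniform distribution. One more neuron per layer removes the error.

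## 1 Introduction

The link between deep networks and dynamical systems is used in two ways. In regression, a network imitates the flow map of $\dot x=v(x,t)$. In generative modelling, it imitates the evolution of a density under the Liouville equation $\partial_tp+\operatorname{div}(pv)=0$. For the Euler scheme with a smooth field, which underlies residual networks, the two uses agree, because the scheme converges together with its derivative.

Duan, Li, Ji and Cai [1] proved that vanilla leaky-ReLU networks of width $d$ also approximate flow maps uniformly. Their starting point is that a network of width one with slope $\alpha$ is an *$\alpha$-power* piecewise linear (PL) function: all its slopes lie in a set $c\alpha^{\mathbb Z}$. Other slopes are imitated by fine zigzags. The uniform norm does not see these zigzags, but a transported density does. This suggests the following question.

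> *Which densities can a leaky-ReLU network of width $d$ produce from a given one, and how close can it come to the others?*

**Contribution.** We answer the question exactly for every $d\ge2$. Theorem 1 gives the least error for any pair of densities. It vanishes precisely when the integrals $\int p^{1+2\pi ik/\ln\alpha}dx$, $k\in\mathbb Z$, of the two densities agree up to a rotation. In particular, no initial density makes the networks universal. Theorem 2 gives the least error when the networks must also approximate a prescribed flow map. For a smooth flow and a positive initial density, this error vanishes only if the Jacobian determinant is constant.

**Related works.** Leaky-ReLU networks of width $d\ge2$ are universal in $L^p$ [2] and for weak convergence of distributions [3]. Universality in total variation is known for ReLU neural ODEs [4]. Geshkovski and Ruiz-Balet [5] use such ODEs to approximate a map and its pushforward together, and they note that the first approximation does not imply the second. In those models the Jacobian determinant is unrestricted. At the other extreme, Draxler et al. [6] use the decreasing rearrangement to show that flows with constant Jacobian determinant are not universal in Kullback–Leibler divergence. Our networks lie between these cases: they can change volume by arbitrarily large factors, but only from a discrete set. To our knowledge, their error has not been determined before.

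Several ideas below are borrowed. The total variation formula in Theorem 1 is modelled on the Haagerup–Størmer formula for the distance between unitary orbits of states on a factor of type $\mathrm{III}_\alpha$ [7]; see also [8]. Approximating volume-preserving maps by permutations of cubes goes back to Lax [9]. Combining shears with a simple compressible map is also the strategy of [5]. The localization in Lemma 1 is a network form of Alexander's trick.

**Outline.** Section 2 states the results and Section 3 proves them. Section 4 shows how the error can be removed, and Section 5 concludes.

## 2 Notations and main results

### 2.1 Neural networks

Fix $\alpha\in(0,1)$ and put $a=\ln(1/\alpha)$. Let $\sigma(x)=\sigma_\alpha(x)$ equal $x$ for $x>0$ and $\alpha x$ for $x\le0$, acting coordinatewise. The set $\mathcal N_d$ consists of the maps $f_L$, of any depth $L$, given by
$$f_0(x)=W_0x+b_0,\qquad f_k(x)=W_k\sigma(f_{k-1}(x))+b_k,\qquad W_k\in\mathbb R^{d\times d},\ b_k\in\mathbb R^d.$$
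Let $\mathcal G_d$ be the subset in which all $W_k$ are nonsingular. Since
$$\sigma(-\sigma(x))=-\alpha x,\tag{1}$$
the inverse of such a network is a network of the same depth, so $\mathcal G_d$ is a group.

Write $J_f=|\det Df|$. By the chain rule, for $f\in\mathcal G_d$ the function $J_f$ takes finitely many values, all in $c\alpha^{\mathbb Z}$, where $c=\prod_k|\det W_k|$. We call $c$, modulo powers of $\alpha$, the *constant* of $f$.

### 2.2 Densities and divergences

We write $|A|$ for Lebesgue measure. A bi-Lipschitz homeomorphism $f$ transports $p\in L^1$ to $f_\#p=(p/J_f)\circ f^{-1}$, and $f_\#$ is a linear isometry of $L^1$. A *density* is a nonnegative function of integral one.

A *divergence* is a functional $D(q\|p)=\int\Phi(q,p)\,dx$ with
$$\Phi(y,z)=\int(y-\gamma z)_+\,\nu_1(d\gamma)+\int(z-\gamma y)_+\,\nu_2(d\gamma),\tag{2}$$
where $\nu_1,\nu_2$ are locally finite measures on $[1,\infty)$. This is the standard integral form of an $f$-divergence [10].

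We call $D$ *bounded* if $\nu_1$ and $\nu_2$ are finite. Examples are the total variation $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$, the squared Hellinger distance and the Jensen–Shannon divergence. The Kullback–Leibler divergence $\mathrm{KL}$ corresponds to $\nu_1=d\gamma/\gamma$ and $\nu_2=d\gamma/\gamma^2$, which give $\Phi=y\ln(y/z)-y+z$.

A network with a singular weight matrix has a null image, so it gives every divergence its largest possible value. Such networks play no role in the infima below.

### 2.3 Dynamical systems

Let $\phi$ be the time-$\tau$ flow map of $\dot x=v(x,t)$. As in [1], we assume that $v$ is bounded, Lipschitz in $x$, and piecewise smooth in $t$ with joint continuity on each piece. Then $\phi$ is a bi-Lipschitz homeomorphism of $\mathbb R^d$. We use two results of [1].

* **(A)** The map $\phi$ is a locally uniform limit of networks in $\mathcal N_d$ [1, Theorem 1].
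* **(B)** Every continuous PL function on $\mathbb R$ with finitely many pieces and slopes in a set $c\alpha^{\mathbb Z}$ belongs to $\mathcal N_1$ [1, Section 3.2].

### 2.4 The exact error

**Definition 1 ($\alpha$-rearrangement).** For a nonzero, nonnegative $p\in L^1(\mathbb R^d)$ and $s,t,c>0$, put
$$M_p(t)=\sum_{k\in\mathbb Z}\alpha^k\,\big|\{p>\alpha^kt\}\big|,\qquad p^\star(s)=\big|\{t>0:M_p(t)>s\}\big|,\qquad p_c^\star(s)=\frac1c\,p^\star\!\Big(\frac sc\Big).$$

In words, we take one copy of $p$ for each $k$, multiply its volume by $\alpha^k$ and its height by $\alpha^{-k}$, and rearrange all the copies together in decreasing order. If $p$ is a density, then $p_c^\star$ restricts to a density on $[\alpha,1]$.

**Theorem 1.** *Let $d\ge2$, let $p,q$ be densities on $\mathbb R^d$, and let $D$ be a bounded divergence. Then*
$$\inf_{f\in\mathcal N_d}D(q\,\|\,f_\#p)=\min_{c\in[\alpha,1]}\int_\alpha^1\Phi\big(q^\star(s),p_c^\star(s)\big)\,ds.\tag{3}$$
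*The same holds for $D=\mathrm{KL}$ if $p$ is continuous and positive and $\mathrm{KL}(q\,\|\,\lambda^dp(\lambda\,\cdot))<\infty$ for all $\lambda>0$.*

The last assumption covers maximum likelihood with Gaussian noise and any target of finite entropy and finite second moment.

Let $\Delta(p,q)$ denote the value of (3) for total variation. It is symmetric and satisfies the triangle inequality, because $\mathcal G_d$ acts by isometries. Put
$$\omega=\frac{2\pi}a,\qquad Z_p(k)=\int p^{1+ik\omega}dx,\qquad \xi=\frac a{1-\alpha},\qquad \delta_\alpha=\frac{\xi-1-\ln\xi}a>0.$$

**Corollary 1.** *Let $d\ge2$, let $u$ be the uniform density on any set of finite positive measure, and let $p_G$ be the standard Gaussian density.*

1. *$\Delta(p,q)=0$ if and only if there is $\theta\in\mathbb R$ with $Z_q(k)=e^{ik\theta}Z_p(k)$ for all $k\in\mathbb Z$.*
2. *$\max_q\Delta(u,q)=\delta_\alpha$. For every density $p$, $\sup_q\Delta(p,q)\ge\delta_\alpha/2$.*
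3. *$|\Delta(p_G,u)-\delta_\alpha|\le\big(\frac12\sum_{k\ge1}(1+k^2\omega^2)^{-1-d/2}\big)^{1/2}$.*

**Remark 1.** For $\alpha=0.01$ we have $\delta_\alpha=0.459\ldots$, and the bound in part 3 is below $0.003$ when $d\ge20$. The uniform, Gaussian and product Laplace densities have $|Z(1)|$ equal to $1$, $(1+\omega^2)^{-d/4}$ and $(1+\omega^2)^{-d/2}$. Hence none can be reached from another, although the gap between the last two is exponentially small in $d$.

We next require the networks to discretize a given flow. Define $\rho:(0,\infty)\to[0,1)$ by
$$\rho(t)=\frac{(1-t)(t-\alpha)}{(1-\alpha)\,t}\quad(\alpha\le t\le1),\qquad\rho(\alpha t)=\rho(t).$$

**Theorem 2.** *Let $d\ge2$, let $p$ be a density, and put*
$$\Gamma(c)=\int p(x)\,\rho\big(J_\phi(x)/c\big)\,dx,\qquad\Gamma_*=\min_{c\in[\alpha,1]}\Gamma(c).$$
*If $f_n\in\mathcal N_d$ and $f_n\to\phi$ locally uniformly, then $\liminf_n\mathrm{TV}(f_{n\#}p,\phi_\#p)\ge\Gamma_*$. For some such sequence, the total variation converges to $\Gamma_*$.*

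**Corollary 2.** *If $J_\phi$ is continuous and $p>0$, then $\Gamma_*=0$ if and only if $J_\phi$ is constant. The largest value of $\Gamma_*$ over all flows and densities is $\frac{1+\alpha}{1-\alpha}-\frac2a$, which is $0.585\ldots$ for $\alpha=0.01$.*

The proofs have three steps.

**Step 1. Localize a network.** Multiplying all biases by a cutoff function of another coordinate confines the action of a network to a box.

**Step 2. Move sets by networks.** A commutator of two shears permutes three small cubes. Together with (B), this lets us move measurable sets freely, provided that their volumes change by powers of $\alpha$.

**Step 3. Match the level sets.** Networks only rescale $p^\star$, and the passage from $p$ to $p^\star$ does not increase any divergence. This gives the lower bound in (3). The rearrangement also tells us which sets to move in order to attain it. Theorem 2 follows by applying Step 2 inside each cube of a fine grid.

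## 3 Proof of the results

### 3.1 Preliminary properties of leaky-ReLU networks

Let $\mathcal E_d\subset\mathcal G_d$ be the subgroup of maps that have a representation of even depth. It contains the invertible affine maps. All PL functions below are continuous with finitely many pieces, and all cubes and boxes are closed and axis-parallel. A map is *supported* in $K$ if it is the identity outside $K$.

**Proposition 1.**

1. *If $g\in\mathcal E_m$, then $g\times\mathrm{id}\in\mathcal E_{m+1}$.*
2. *An increasing PL function with slopes in $c\alpha^{\mathbb Z}$, and with equal slopes on its two unbounded pieces, belongs to $\mathcal E_1$.*
3. *For $b\in\mathbb R^m$ and a PL function $\chi:\mathbb R\to\mathbb R$, the shear $(x,y)\mapsto(x+\chi(y)b,y)$ belongs to $\mathcal E_{m+1}$.*

*Proof.* For part 1, use (1) to let the extra neuron hold $y$ and $-\sigma(y)$ alternately.

For part 2, the function is a network by (B). Each layer multiplies the ratio of the two outer slopes by $\alpha^{\pm1}$, so the depth is even.

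For part 3, write $\chi$ as an affine function plus a linear combination of functions $\sigma(\sigma(y-t))$. Shears compose by addition, so it suffices to treat one such function. Its shear is the conjugate of a linear shear by $(x,y)\mapsto(x,\sigma(\sigma(y-t)))$, which lies in $\mathcal E_{m+1}$ by part 1. This conjugation follows the split step of [1]. ∎

**Lemma 1.** *Let $g\in\mathcal E_m$ be supported in a compact star-shaped set $K$, and let $V'\subset\operatorname{int}V$ be boxes in $\mathbb R^{d-m}$. There is $\tilde g\in\mathcal E_d$, supported in $K\times V$, that equals $g\times\mathrm{id}$ on $\mathbb R^m\times V'$. Its Jacobian takes only values taken by $J_g$.*

*Proof.* The product of $K$ with an interval is again star-shaped, so by induction we may assume $d=m+1$. We may also assume that $K$ is star-shaped about the origin.

Let $g_s$ be the network $g$ with every bias $b_k$ replaced by $sb_k$. By positive homogeneity, $g_s(x)=sg(x/s)$ for $0<s\le1$. Thus $g_s$ is supported in $sK\subset K$, and $g_0=\lim_{s\to0}g_s=\mathrm{id}$.

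Choose a PL function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $V'$ and to $0$ outside $V$, and set
$$\tilde g(x,y)=(g_{\chi(y)}(x),y).$$
The claims about its values, support and Jacobian follow from the formula for $g_s$.

To see that $\tilde g\in\mathcal E_d$, run the layers of $g_0\times\mathrm{id}$ as in Proposition 1(1), and add $\chi(y)b_k$ to the first $m$ neurons after the $k$-th linear map. At that moment the last neuron holds $y$ or $-\sigma(y)$, and $\chi(y)$ is a PL function of either. Each inserted operation is therefore a shear from Proposition 1(3). ∎

### 3.2 Moving sets by networks

From now on $d\ge2$.

**Lemma 2.** *Divide a cube $U$ into $N^d$ equal cells, where $N\ge2$. Fix $\kappa\in(0,1)$, and call the concentric copy of a cell scaled by $\kappa$ its core. For every even permutation of the cells, some volume-preserving $g\in\mathcal E_d$ supported in $U$ permutes the cores in the same way by translations.*

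*Proof.* Scale the cells to have side one, and first take $d=2$. Let $Q=[0,1]^2$. Let $\chi:\mathbb R\to[0,1]$ be PL, zero outside $(0,1)$, and equal to $1$ on the central interval of length $\kappa$. Put
$$H(x,y)=(x+\chi(y),y),\qquad G(x,y)=(x,y+\chi(x)),\qquad g=HGH^{-1}G^{-1}.$$
Following the four factors shows that $g$ translates the cores along the cycle $Q\to Q+e_1\to Q+e_2\to Q$.

Now let $(x,y)$ lie outside the union $K$ of these three cells.

* If $x\in[0,1]$, then $y\notin[0,2]$. Neither $y$ nor $y-\chi(x)$ lies in $[0,1]$, so the factors $H^{\pm1}$ do nothing and the point is fixed.
* If $y\in[0,1]$, the factors $G^{\pm1}$ do nothing for the same reason.
* Otherwise all four factors fix the point.

Hence $g$ is supported in the star-shaped set $K$, and Lemma 1 extends it to dimension $d$.

By reflecting and permuting coordinates, we obtain a 3-cycle on any three cells of any $2\times2$ square of the grid. The supports of these 3-cycles form a connected hypergraph on all the cells, so the 3-cycles generate the alternating group. ∎

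**Lemma 3.** *Let $(A_l)$ and $(B_l)$ be finite measurable partitions of a cube $U$ with $|B_l|=\alpha^{k_l}|A_l|$, $k_l\in\mathbb Z$. There are $h_n\in\mathcal E_d$, supported in $U$, such that*
$$h_{n\#}1_{A_l}\to\alpha^{-k_l}1_{B_l}\quad\text{in }L^1\text{ for every }l.$$
*The Jacobians $J_{h_n}$ take values in a finite set independent of $n$.*

*Proof.* Suppose first that all $k_l=0$. Divide $U$ into $N^d$ cells, and assign each cell to a set $A_l$ that occupies the largest part of it. Cell averages of $1_{A_l}$ converge to $1_{A_l}$ in $L^1$. Hence the union of the cells assigned to $A_l$ differs from $A_l$ by a set of measure $o(1)$ as $N\to\infty$. Do the same for the $B_l$.

After reassigning $o(N^d)$ cells, the two counts agree for every $l$, so a permutation carries one assignment to the other. Changing it on two cells if necessary makes it even. Lemma 2, with $N\to\infty$ and $\kappa\to1$, now gives volume-preserving maps $h_n$ with the required property.

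In general, write $U=I\times V$ with $I$ an interval. Cut $I$ into consecutive intervals $I_l$ with $|I_l\times V|=|A_l|$, and also into consecutive intervals $I_l'$ with $|I_l'\times V|=|B_l|$. Let $\psi$ be the increasing function that maps each $I_l$ affinely onto $I_l'$ and is the identity outside $I$. Its slopes are the $\alpha^{k_l}$ and $1$, so $\psi\in\mathcal E_1$.

Lemma 1, with $V'$ increasing to $V$, gives maps $\Psi_n$ supported in $U$ such that
$$\Psi_{n\#}1_{I_l\times V}\to\alpha^{-k_l}1_{I_l'\times V}.$$
Their Jacobians are slopes of $\psi$. The first case gives volume-preserving $g_n$ and $g_n'$ with $g_{n\#}1_{A_l}\to1_{I_l\times V}$ and $g'_{n\#}1_{I_l'\times V}\to1_{B_l}$. Since pushforwards are isometries, $h_n=g_n'\circ\Psi_n\circ g_n$ has the required properties. ∎

### 3.3 Properties of the $\alpha$-rearrangement

**Lemma 4.** *Let $p,q\in L^1(\mathbb R^d)$ be nonzero and nonnegative.*

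1. *Both $tM_p(t)$ and $sp^\star(s)$ lie between $\frac\alpha{1-\alpha}\|p\|_1$ and $\frac1{1-\alpha}\|p\|_1$. Moreover $\alpha M_p(\alpha t)=M_p(t)$, $p_\alpha^\star=p^\star$, and $\int_\alpha^1M_p=\int_\alpha^1p^\star=\|p\|_1$.*
2. *If $f\in\mathcal G_d$ has constant $c$, then $M_{f_\#p}(t)=cM_p(ct)$ and $(f_\#p)^\star=p_c^\star$.*
3. *$\int_\alpha^1(q^\star-p^\star)_+\,ds=\int_\alpha^1(M_q-M_p)_+\,dt\le\int(q-p)_+\,dx$.*
4. *$\int_\alpha^1\Phi(q^\star,p^\star)\,ds\le D(q\|p)$ for every divergence.*

*Proof.* For $y>0$ let $\langle y\rangle$ be the largest power of $\alpha$ strictly below $y$, and put $\langle0\rangle=0$. Summing a geometric series gives
$$M_p(t)=\frac1{1-\alpha}\int\big\langle p(x)/t\big\rangle\,dx.\tag{4}$$
Since $\alpha y\le\langle y\rangle\le y$ and $\langle\alpha y\rangle=\alpha\langle y\rangle$, the bounds and the scaling rule for $M_p$ follow.

The function $M_p$ is nonincreasing and right-continuous. Therefore, in the positive quadrant,
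$$R_p:=\{(s,t):s<M_p(t)\}=\{(s,t):t<p^\star(s)\}.\tag{5}$$
This transfers the bounds and the scaling rule to $p^\star$.

The set $R_p$ is invariant under the area-preserving map $(s,t)\mapsto(\alpha s,t/\alpha)$. Both strips $\{\alpha\le s<1\}$ and $\{\alpha\le t<1\}$ are fundamental domains for this map, so any invariant measurable set has the same area in each. Writing $m_p(t)=|\{p>t\}|$, we obtain
$$\int_\alpha^1p^\star=\int_\alpha^1M_p=\int_0^\infty m_p=\|p\|_1.$$
This proves part 1.

For part 2, change variables in (4) and use $\langle p/(J_ft)\rangle J_f=c\langle p/(ct)\rangle$. Then apply (5).

The equality in part 3 compares the areas of $R_q\setminus R_p$ in the two strips. For the inequality,
$$\int_\alpha^1(M_q-M_p)_+\le\sum_k\int_\alpha^1\alpha^k(m_q-m_p)_+(\alpha^kt)\,dt=\int_0^\infty(m_q-m_p)_+\le\int_0^\infty\big|\{q>t\ge p\}\big|\,dt.$$
The last integral equals $\int(q-p)_+$.

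Finally, $(\gamma p)^\star=\gamma p^\star$. Part 4 follows by applying part 3 to the pairs $(q,\gamma p)$ and $(p,\gamma q)$ and integrating as in (2). ∎

By parts 1 and 3, $\int_\alpha^1F(q^\star,p^\star)\,ds$ is $L^1$-continuous in the nonzero pair $(q,p)$ whenever $F$ is continuous on $(0,\infty)^2$. Likewise, the integral in (3) is continuous in $c$, so its minimum exists.

A *step function* will mean a nonzero, nonnegative measurable function with bounded support and finitely many values.

**Lemma 5.** *Let $p_0,q_0$ be step functions, and put $A=\{p_0>0\}$ and $B=\{q_0>0\}$. Let $U\supset A\cup B$ be a cube with $|U\setminus A|>0$ and $|U\setminus B|>0$. There are step functions $r_0,r'$ and maps $h_n\in\mathcal E_d$, supported in $U$ and with Jacobians in a fixed finite set, such that the following hold.*

1. *$h_{n\#}p_0\to r_0$ in $L^1$, and $\{r_0>0\}=B$.*
2. *Every value of $q_0/r_0$ on $B$ is a value of $q_0^\star/p_0^\star$. For every $F$ that is positively homogeneous of degree one, $\int_BF(q_0,r_0)=\int_\alpha^1F(q_0^\star,p_0^\star)$.*
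3. *$h_{n\#}1_{U\setminus A}\to r'$ in $L^1$, where $r'=0$ on $B$ and $r'\ge\alpha|U\setminus A|/|U|$ on $U\setminus B$.*

*Proof.* We ignore null sets. For each positive value $y$ of $p_0$, let $E_y=\{p_0=y\}$. The function $p_0^\star$ is obtained by laying out blocks $(y,k)$, $k\in\mathbb Z$, of height $\alpha^{-k}y$ and length $\alpha^k|E_y|$, in decreasing order of height. Break ties by the value of $y$.

The shift $k\mapsto k+1$ preserves this order and multiplies all lengths by $\alpha$. Hence the interval occupied by $(y,k)$ is $\alpha^k$ times the interval occupied by $(y,0)$. Consequently, the parts of the blocks $(y,k)$ that lie in $[\alpha,1)$, scaled by $\alpha^{-k}$, tile an interval of length $|E_y|$. Only finitely many blocks meet $[\alpha,1)$.

Do the same for $q_0$, and let $(I_l)$ be the common refinement of the two block partitions of $[\alpha,1)$. If $I_l$ lies in the block $(y,k)$ of $p_0^\star$, choose $A_l\subset E_y$ of measure $\alpha^{-k}|I_l|$. By the tiling property, these sets can be chosen to partition $A$. Choose a partition $(B_l)$ of $B$ in the same way. Then $|B_l|/|A_l|$ is a power of $\alpha$, and
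$$\int_{A_l}p_0=\int_{I_l}p_0^\star,\qquad\int_{B_l}q_0=\int_{I_l}q_0^\star,$$
with all four integrands constant. Define $r_0=|B_l|^{-1}\int_{A_l}p_0$ on $B_l$, and $r_0=0$ outside $B$. Part 2 follows by homogeneity.

For the remaining sets, choose $k$ with $\alpha^{k+1}<|U\setminus B|/|U\setminus A|\le\alpha^k$. Split $U\setminus A$ into $A'$ and $A''$ so that
$$\alpha^k|A'|+\alpha^{k+1}|A''|=|U\setminus B|,$$
and split $U\setminus B$ into two sets whose measures are these two terms. Lemma 3 applies to the resulting partitions of $U$. It gives part 1, and it gives part 3 because $\alpha^{-k}\ge\alpha|U\setminus A|/|U|$. ∎

### 3.4 Proof of Theorem 1

Parts 2 and 4 of Lemma 4 give "$\ge$" in (3) for every divergence.

For the converse, let $c$ attain the minimum. Replacing $p$ by its pushforward under $x\mapsto c^{1/d}x$, we may assume $c=1$.

*Bounded divergences.* Take step functions $p_0\le p$ and $q_0\le q$ within $L^1$-distance $\eta$ of $p$ and $q$, and apply Lemma 5 in a large cube. For nonnegative functions of mass at most one, the integral $\int(q-\gamma p)_+$ lies in $[0,1]$. It changes by at most $(1+\gamma)\eta$ when each function moves by at most $\eta$. Hence (2) and dominated convergence give
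$$\limsup_nD(q\|h_{n\#}p)\le D(q_0\|r_0)+\int\min\{1,(1+\gamma)\eta\}\,(\nu_1+\nu_2)(d\gamma).$$
By Lemma 5, $D(q_0\|r_0)=\int_\alpha^1\Phi(q_0^\star,p_0^\star)$. Letting $\eta\to0$ proves (3).

*Kullback–Leibler divergence.* Here we must also keep the transported density from being too small. Put
$$\mathcal K(q,p)=\int_\alpha^1q^\star\ln(q^\star/p^\star)\,ds.$$
For the densities $p,q$, this is the right side of (3). Fix $\varepsilon>0$. Choose $\eta<\frac12$ so that $\mathcal K$ changes by less than $\varepsilon$ when $p$ and $q$ move by less than $\eta$ in $L^1$. The assumptions imply that $q\ln(q/p)$ is integrable and that $q\ln q$ is locally integrable. Make the following choices in order.

1. Choose a cube $U$ with $\int_{U^c}(p+q)<\eta/2$ and $\int_{U^c}q|\ln(q/p)|<\varepsilon$. Put $m=\min_Up>0$.
2. Choose a step function $p_0\le p$ with $A\subset U$, $|U\setminus A|>0$ and $\|p-p_0\|_1<\eta$. Put $\mu=m\alpha|U\setminus A|/|U|$.
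3. Choose a step function $q_0\le q$ with $B\subset U$, $|U\setminus B|>0$ and $\|q-q_0\|_1<\eta$, such that
$$q\le(1+\varepsilon)q_0\ \text{ on }B,\qquad\int_{U\setminus B}q|\ln(q/\mu)|<\varepsilon.$$

For the last choice, take $B=U'\cap\{1/N<q<N\}$, with $N$ large and $U'$ a cube slightly smaller than $U$, and round $q$ down finely on $B$.

Apply Lemma 5, and let $p_1=p_0+m1_{U\setminus A}\le p$. Then $h_{n\#}p_1\to r_0+mr'$ in $L^1$. On $U$, the functions $h_{n\#}p_1$ are bounded above and away from zero uniformly in $n$. Outside $U$ we have $h_{n\#}p=p$. Dominated convergence gives
$$\limsup_n\mathrm{KL}(q\|h_{n\#}p)\le\varepsilon+\int_Uq\ln\frac q{r_0+mr'}\le2\varepsilon+\int_Bq\ln\frac q{r_0}.$$
Lemmas 4(1) and 5(2) give $|\ln(q_0/r_0)|\le\ln(2/\alpha)$ on $B$. Thus
$$\int_Bq\ln\frac q{r_0}=\int_Bq\ln\frac q{q_0}+\int_B(q-q_0)\ln\frac{q_0}{r_0}+\mathcal K(q_0,p_0)\le\mathcal K(q,p)+\varepsilon\Big(2+\ln\frac2\alpha\Big).$$
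Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### 3.5 Proof of Theorem 2

We first solve the problem on one cube.

**Lemma 6.** *Let $g\in\mathcal G_d$ have constant $c$, let $C$ be a cube, and put $\bar J=|g(C)|/|C|$. Then*
$$\inf_h\tfrac12\big\|(g\circ h)_\#1_C-\bar J^{-1}1_{g(C)}\big\|_1=|C|\,\rho(\bar J/c),$$
*where $h$ ranges over the elements of $\mathcal G_d$ supported in $C$.*

*Proof.* Choose $s\in c\alpha^{\mathbb Z}$ with $t:=\bar J/s\in(\alpha,1]$. Any admissible $h$ has constant $1$ and maps $C$ onto itself. So $y=J_{g\circ h}/s$ has mean $t$ on $C$ and takes no value in $(\alpha,1)$. By a change of variables, the quantity to be minimized equals $t^{-1}\int_C(y-t)_+$. For $y\notin(\alpha,1)$, convexity gives
$$(y-t)_+\ge\frac{1-t}{1-\alpha}(y-\alpha).$$
Integrating proves the lower bound.

For the upper bound, put $\theta=\frac{t-\alpha}{t(1-\alpha)}\in(0,1]$, so that $\theta/s+(1-\theta)/(\alpha s)=1/\bar J$. Split each level set of $J_g$ in $C$ into parts $B_l'$ and $B_l''$, in proportions $\theta$ and $1-\theta$. The numbers $|g(B_l')|/s$ and $|g(B_l'')|/(\alpha s)$ sum to $|C|$, so there is a partition of $C$ into sets $A_l',A_l''$ with these measures.

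The ratios $|B_l'|/|A_l'|$ and $|B_l''|/|A_l''|$ are powers of $\alpha$, null parts being omitted. Lemma 3 gives $h_n$ such that $(g\circ h_n)_\#1_C$ converges in $L^1$. The limit equals $1/s$ on a proportion $\theta$ of $g(C)$ and $1/(\alpha s)$ on the rest. The limiting error is
$$\theta|g(C)|\Big(\frac1{\bar J}-\frac1s\Big)=|C|\,\theta(1-t)=|C|\,\rho(t).\qquad∎$$

*Proof of Theorem 2.* Tile $[-N,N]^d$ by cubes $C_j$ of side $2^{-N}$. Let $p_j$ be the mean of $p$ on $C_j$, and put $\bar p=\sum_jp_j1_{C_j}$. For a bi-Lipschitz homeomorphism $f$, define
$$J_j(f)=\frac{|f(C_j)|}{|C_j|},\qquad q_N(f)=\sum_j\frac{p_j}{J_j(f)}1_{f(C_j)},\qquad\Gamma_N(f,c)=\sum_jp_j|C_j|\,\rho\Big(\frac{J_j(f)}c\Big),$$
$$e_N(f)=\|p-\bar p\|_1+\|\phi_\#p-q_N(f)\|_1+\sup_c|\Gamma_N(f,c)-\Gamma(c)|.$$
We need two facts about $e_N$.

First, $e_N(\phi)\to0$. Indeed, $\bar p\to p$ in $L^1$. The cell means $J_j(\phi)$ converge to $J_\phi$ almost everywhere and are bounded above and away from zero. After pulling back by $\phi$, this handles the second term. It also handles the third, because $\rho$ is bounded and Lipschitz in $\ln t$.

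Second, if $f_n\in\mathcal G_d$ and $f_n\to\phi$ locally uniformly, then $e_N(f_n)\to e_N(\phi)$ for fixed $N$. To see this, take a small ball $O$ about a point $x$. For large $n$, the segment from $f_n(x)$ to $\phi(x)$ misses $f_n(\partial O)$, so $\phi(x)\in f_n(O)$. Hence $f_n^{-1}\to\phi^{-1}$ pointwise. Since $\phi(\partial C_j)$ is null and the sets $f_n(C_j)$ are uniformly bounded, $1_{f_n(C_j)}\to1_{\phi(C_j)}$ in $L^1$, which gives the claim.

For $f\in\mathcal G_d$, the sets $f(C_j)$ overlap only in null sets. Therefore
$$\tfrac12\|f_\#\bar p-q_N(f)\|_1=\sum_jp_j\cdot\tfrac12\big\|f_\#1_{C_j}-J_j(f)^{-1}1_{f(C_j)}\big\|_1.\tag{6}$$
Lemma 6 with $h=\mathrm{id}$ now gives $\mathrm{TV}(f_\#p,\phi_\#p)\ge\Gamma_*-e_N(f)$. Singular networks have error $1>\Gamma_*$. Letting $n\to\infty$ and then $N\to\infty$ proves the lower bound.

For attainment, let $c_*$ minimize $\Gamma$. By (A) and a perturbation of the weights, $\phi$ is a locally uniform limit of elements of $\mathcal G_d$. These can be given the constant $c_*$. Indeed, for any $\lambda>0$, a fine zigzag with slopes in $\lambda\alpha^{\mathbb Z}$ approximates the identity on any bounded interval. Extend it with equal outer slopes to a function $\psi$. By Proposition 1, we may precompose with $\psi\times\mathrm{id}$, and this multiplies the constant by $\lambda$.

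For each $N$, we can thus choose $g\in\mathcal G_d$ with constant $c_*$, within $1/N$ of $\phi$ on $[-N,N]^d$, and with $e_N(g)\le e_N(\phi)+1/N$. Precompose $g$ with one nearly optimal map from Lemma 6 for each $C_j$, and call the result $f_N$. Each of these maps fixes the other cubes pointwise, and $f_N(C_j)=g(C_j)$. By (6), they can be chosen so that
$$\mathrm{TV}(f_{N\#}p,\phi_\#p)\le\Gamma_*+e_N(\phi)+2/N.$$
On $[-N,N]^d$ we also have $|f_N-\phi|\le1/N+\operatorname{Lip}(\phi)\sqrt d\,2^{-N}$. This completes the proof. ∎

### 3.6 Proof of the corollaries

*Proof of Corollary 1.* Regard $P_p(t)=atM_p(t)$ as a function on the circle $(0,\infty)/\alpha^{\mathbb Z}$, with Haar probability measure $dt/(at)$. Theorem 1 and Lemma 4 give
$$\Delta(p,q)=\min_c\tfrac12\|P_q-P_p(c\,\cdot)\|_{L^1}.\tag{7}$$
Since $\alpha^{ik\omega}=1$, the Fourier coefficients of $P_p$ are
$$\int_\alpha^1M_p(t)\,t^{ik\omega}dt=\int_0^\infty|\{p>t\}|\,t^{ik\omega}dt=\frac{Z_p(k)}{1+ik\omega}.\tag{8}$$
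Part 1 follows from the uniqueness of Fourier coefficients.

Let $w(x)=1/(ax_1)$ on $[\alpha,1]\times[0,1]^{d-1}$ and $w=0$ elsewhere. Then $Z_w(k)=0$ for $k\ne0$, so $M_w(t)=1/(at)$. After a dilation, $M_u=1/(1-\alpha)$ on $[\alpha,1)$. These two functions cross at $t=1/\xi$, and (7) gives
$$\Delta(u,w)=\int_{1/\xi}^1\Big(\frac1{1-\alpha}-\frac1{at}\Big)dt=\delta_\alpha.$$
By the triangle inequality, every $p$ is at distance at least $\delta_\alpha/2$ from $u$ or from $w$.

For any density $q$, the function $t\mapsto\int_1^t(M_q-M_w)$ is continuous on the circle. Dilate $q$ so that its maximum is at $t=1$. Then $\int_t^1M_q\ge\int_t^1M_w$ for all $t\in[\alpha,1]$. Since $M_q$ is nonincreasing, the set where $M_u>M_q$ in $[\alpha,1)$ is an interval with endpoints $t_0$ and $1$, possibly empty. Hence
$$\Delta(u,q)\le\int_{t_0}^1(M_u-M_q)\le\int_{t_0}^1(M_u-M_w)\le\delta_\alpha.$$
This proves part 2.

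Finally, $|\Delta(p_G,u)-\delta_\alpha|\le\Delta(p_G,w)\le\frac12\|P_{p_G}-1\|_{L^2}$. Since $|Z_{p_G}(k)|=(1+k^2\omega^2)^{-d/4}$, part 3 follows from (8) and Parseval's identity. ∎

*Proof of Corollary 2.* The zeros of $\rho$ are the powers of $\alpha$, and a continuous function on $\mathbb R^d$ with values in $c\alpha^{\mathbb Z}$ is constant. This gives the first claim.

Averaging $\Gamma(c)$ over the circle gives
$$\Gamma_*\le\int_\alpha^1\rho(t)\,\frac{dt}{at}=\frac{1+\alpha}{1-\alpha}-\frac2a.$$
For equality, take $p$ uniform on $[0,1]^d$, $\tau=a$, and $v=(x_1x_2,0,\dots,0)$, cut off far from the trajectories of the cube. Then $J_\phi=e^{ax_2}$ on the cube, so $\Gamma(c)$ equals this average for every $c$. ∎

## 4 Discussion

The error comes from the discreteness of $\alpha^{\mathbb Z}$, and small changes to the architecture remove it. Call a class of networks *universal* if $\inf_f\mathrm{TV}(f_\#p,q)=0$ for all densities $p,q$ on $\mathbb R^d$.

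**Proposition 2.** *Let $d\ge2$ and $\alpha,\beta\in(0,1)$.*

1. *Networks of width $d$ in which each layer uses $\sigma_\alpha$ or $\sigma_\beta$ are universal if and only if $\ln\alpha/\ln\beta$ is irrational.*
2. *With the single activation $\sigma_\alpha$, the least universal hidden width is $d+1$.*

*Proof.* For networks of slope $\lambda\in(0,1)$, Lemma 4(1) shows that $q^\star$ and $p_c^\star$ are at least $\lambda/(1-\lambda)$ on $[\lambda,1]$. Theorem 1 then gives $\Delta\le1-\lambda$. So a class is universal if it contains the width-$d$ networks of slope $\lambda$ for $\lambda$ arbitrarily close to $1$.

In part 1, the class contains these networks for every $\lambda$ in the multiplicative group generated by $\alpha$ and $\beta$. This follows from (1) and $\sigma_\lambda\circ\sigma_\mu=\sigma_{\lambda\mu}$. If the ratio of logarithms is irrational, the group is dense in $(0,\infty)$. Otherwise it has a generator $\lambda<1$, the class is exactly that of slope $\lambda$, and Corollary 1 rules out universality.

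For part 2, every $\sigma_\lambda(x)$ is a linear combination of $x$ and $\sigma_\alpha(\sigma_\alpha(x))$. With one spare neuron, two layers can therefore apply $\sigma_\lambda$ to one coordinate while (1) preserves the others. So width $d+1$ is universal. Width at most $d$ is not, by Corollary 1. ∎

We note two limits of the results. First, Lemma 2 needs two coordinates. For $d=1$ the lower bound in (3) still holds, but we do not claim equality. Second, the theorems concern unlimited depth, and we have not estimated the depth needed to come within $\varepsilon$ of the least error.

## 5 Conclusion

Leaky-ReLU networks of width $d$ discretize the trajectories of a dynamical system, but in general they do not discretize its Liouville equation. For $d\ge2$ the whole obstruction is recorded by the $\alpha$-rearrangement. Up to scaling, it determines which densities can be reached from a given one and gives the exact distance to all others.
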